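\documentclass[10pt,journal,onecolumn,compsoc]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\Jac}{\mathsf{J}}
\newcommand{\trn}{\mathrm{trn}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\set}{\mathrm{set}}
\newcommand{\rms}{\mathrm{rms}}
\newcommand{\lk}{\mathrm{lk}}

\begin{document}

\title{Linearized Adaptation for Mirror-Descent Meta-Learning with Optimal Iteration Complexity}
\author{Claude}
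\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Meta-learning trains a prior from which a new task is learned in $K$ steps of size $\alpha$. When these are mirror descent steps with a learnable mirror map, Zhang, Li, and Giannakis showed that $\cO(\epsilon^{-2})$ meta-iterations yield an $\epsilon$-stationary point. This paper lowers the count to $\cO(\epsilon^{-3/2}+\alpha K\sigma\epsilon^{-2})$ under the same smoothness assumptions, where $\sigma$ measures task heterogeneity. With their choice of $\alpha$, the new rate is $\cO(\epsilon^{-3/2})$ once the number of tasks exceeds $\sigma^2/\epsilon$. No third derivative is assumed, so the meta-loss need not have a Hessian. A variant that uses only meta-gradients attains $\cO(\epsilon^{-7/4}+\sqrt{\alpha K\sigma}\,\epsilon^{-2})$, under one more condition that is automatic for model-agnostic meta-learning (MAML). Lower bounds show that both rates are optimal, already for MAML with two tasks and for every $K$. The first lower bound holds for randomized algorithms that see derivatives of all orders, and the second for zero-respecting algorithms.
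\end{abstract}

\section{Introduction}
Deep models need many labeled examples, and many applications can supply only a few. Meta-learning addresses this shortage by extracting a prior from related tasks. In model-agnostic meta-learning (MAML)~\cite{MAML}, the prior is an initialization, from which each task runs a few steps of gradient descent (GD). MetaMiDA, proposed by Zhang, Li, and Giannakis~\cite{ZLG}, replaces GD by mirror descent and learns the mirror map as well.

Training the prior is costly, because every meta-iteration adapts the model to a batch of tasks. The tasks of one batch can be processed in parallel, whereas the iterations must run in sequence. The standard guarantee for reaching an $\epsilon$-stationary point is $\cO(\epsilon^{-2})$ iterations, both for MAML~\cite{Fallah,Ji} and for MetaMiDA~\cite{ZLG}. These analyses assume that the task losses have Lipschitz Hessians. In single-level optimization, that assumption permits the faster rate $\cO(\epsilon^{-3/2})$~\cite{NP}. In meta-learning, however, adaptation uses up one derivative, and the meta-loss does not inherit the assumption.

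This paper determines the price of the lost derivative. Let $\alpha$ and $K$ be the size and number of adaptation steps, let $T$ be the number of tasks, and let $\sigma^2$ bound the variance of the gradients across tasks. There are three contributions.
\begin{enumerate}
\item[C1.] A Gauss--Newton version of MetaMiDA needs $\cO(\epsilon^{-3/2}+\alpha K\sigma\epsilon^{-2})$ iterations under the assumptions used in~\cite{ZLG}. Its constants and batch size do not depend on $T$. With full batches, it needs neither a bound on $\alpha$ nor a bound on the variance.
\item[C2.] A momentum version needs $\cO(\epsilon^{-7/4}+\sqrt{\alpha K\sigma}\,\epsilon^{-2})$ mini-batch meta-gradients, if the validation loss composed with the mirror map has a Lipschitz Hessian. For MAML this is no additional assumption.
\item[C3.] Matching lower bounds are proved for both rates. In particular, the term in $\epsilon^{-2}$ cannot be removed when $\alpha K\sigma$ is a fixed positive number.
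\end{enumerate}

\textbf{Notation.} The symbol $\|\cdot\|$ denotes the Euclidean norm and the operator norms it induces. The Jacobian of a map $\Phi$ is $\Jac\Phi$, and $\nabla_1$ is the gradient in the first argument. For a task-dependent vector, $\|X_t\|_\rms:=(\E_t\|X_t\|^2)^{1/2}$. The convention $0/\|0\|:=0$ is used.

\section{Preliminaries}
This section states the problem, reviews the known rates, and identifies the obstacle to improving them.

\subsection{Problem setup}
The task index $t$ is uniform on $\{1,\dots,T\}$. Task $t$ has a training loss $\ell_t^\trn$ and a validation loss $\ell_t^\val$, both defined on $\R^d$. Their averages over $t$ are $\ell^\trn$ and $\ell^\val$. The meta-parameter $\theta=(\theta_z,\theta_h)$ consists of a dual initialization $\theta_z\in\R^d$ and the weights $\theta_h$ of a conjugate distance-generating function $h^*$. The inverse mirror map and one mirror descent step are
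\[
m(\theta):=\nabla_1h^*(\theta_z;\theta_h),\qquad
\Phi_t(\theta):=\big(\theta_z-\alpha\nabla\ell_t^\trn(m(\theta)),\ \theta_h\big).
\]
With $\Theta_t$ the $K$-fold composition of $\Phi_t$, the objective of~\cite{ZLG} is
\begin{equation}\label{eq:obj}
\min_\theta\ \cL(\theta):=\E_t\cL_t(\theta),\qquad \cL_t:=f_t\circ\Theta_t,\qquad f_t:=\ell_t^\val\circ m .
\end{equation}
MAML is the case $h^*(z)=\frac12\|z\|^2$, in which $\theta_h$ is absent. Throughout, $\Delta>0$ is an upper bound on $\cL(\theta^0)-\inf\cL$. The goal is a point $\hat\theta$ with $\E\|\nabla\cL(\hat\theta)\|\le\epsilon$.

\subsection{Past works on convergence rates}
The $\cO(\epsilon^{-2})$ iteration bound was proved for one-step MAML in~\cite{Fallah}, for multi-step MAML in~\cite{Ji}, and for~\eqref{eq:obj} in~\cite[Theorem 6 and Corollary 7]{ZLG}. All three analyze stochastic GD with a step size based on an estimate of the local smoothness.

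For an objective with a Lipschitz Hessian, cubic regularization needs $\cO(\epsilon^{-3/2})$ iterations~\cite{NP}, which is optimal~\cite{CDHS}. Gradient methods need $\cO(\epsilon^{-7/4})$ iterations~\cite{LiLin,PJM}, and Zhou~\cite{Zhou} proved a matching deterministic lower bound. Such accelerated rates extend to bilevel problems whose inner loss is strongly convex and has Lipschitz \emph{third} derivatives~\cite{YLLJ}.

The closest general result to C1 is due to Semenov, Jaggi, and Doikov~\cite{SJD}. They analyze Newton steps with positive semidefinite approximate Hessians, including Gauss--Newton ones. They show that a constant Hessian error adds a term of order $\epsilon^{-2}$, while an error proportional to the gradient norm is harmless. The same principle underlies the upper bounds below. Here, though, the objective need not be twice differentiable, and the surrogate in C1 is in general neither quadratic nor convex.

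\subsection{Key challenge in accelerating meta-learning}
The meta-gradient contains the Hessians of $\ell_t^\trn$ and $h^*$, which are only assumed Lipschitz. Hence $\nabla^2\cL$ may fail to exist, and it has no controlled modulus of continuity when it does exist. The accelerated rates for Lipschitz Hessians therefore do not apply.

The classical $\Omega(\epsilon^{-2})$ lower bound~\cite{CDHS} does not apply to MAML either. Its hard function has third derivatives of order $1/\epsilon$, so it is not an admissible task loss. A lower bound must create this roughness through adaptation alone.

\section{Faster meta-learning with linearized adaptation}
The idea is to linearize the adaptation map $\Theta_t$ while keeping the curvature of the validation loss. All proofs are in the Appendices.

\subsection{A surrogate of the meta-loss}
The analysis rests on the assumptions of~\cite{ZLG}.

\begin{assumption}[Loss functions]\label{as:loss}
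For every $t$ and $\set\in\{\trn,\val\}$: i) $\ell_t^\set$ is bounded below; ii) $\nabla\ell_t^\set$ is $G_\ell$-Lipschitz; iii) $\nabla^2\ell_t^\set$ is $H_\ell$-Lipschitz; and iv) $\nabla f_t$ is $G_{\ell h}$-Lipschitz.
\end{assumption}

\begin{assumption}[Bounded variance]\label{as:var}
For every $\phi$ and $\set\in\{\trn,\val\}$, $\|\nabla\ell_t^\set(\phi)-\nabla\ell^\set(\phi)\|_\rms\le\sigma$.
\end{assumption}

\begin{assumption}[Inverse mirror map]\label{as:map}
The map $m$ is $G_h$-Lipschitz, and $\Jac m$ is $H_h$-Lipschitz.
\end{assumption}

\begin{remark}[Form of the variance bound]
In~\cite{ZLG}, Assumption~\ref{as:var} is written for the validation losses, and the proof of Lemma 11 there applies it to the training losses too. It is stated here in the form in which it is used.
\end{remark}

The constants $G_\ell,H_\ell,G_{\ell h},G_h$ are taken positive. Define
\[
\gamma:=1+\alpha G_hG_\ell,\quad \Gamma:=\gamma^K,\quad \tau:=\alpha K,\quad L:=\Gamma^2G_{\ell h},\quad \rho:=\tau\Gamma^2(G_h^2H_\ell+G_\ell H_h).
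\]
The step size condition of~\cite[Theorem 6]{ZLG} is exactly $\Gamma<2$. Let $g_t(\theta):=\nabla_1f_t(\Theta_t(\theta))$ and $\bar g(\theta):=\|g_t(\theta)\|_\rms$.

The surrogate of $\cL_t$ around a point $\bar\theta$ is
\[
\hat\cL_t:=\hat f_t\circ\hat\Theta_t,\qquad \hat\Theta_t(\theta):=\Theta_t(\bar\theta)+\Jac\Theta_t(\bar\theta)(\theta-\bar\theta),
\]
where $\hat f_t$ satisfies, for all $\vartheta$,
\begin{equation}\label{eq:acc}
\|\nabla\hat f_t(\vartheta)-\nabla f_t(\vartheta)\|\le\nu_0\|\vartheta-\Theta_t(\bar\theta)\|+\tfrac12H_0\|\vartheta-\Theta_t(\bar\theta)\|^2 .
\end{equation}
By Taylor's theorem, each of the following choices obeys~\eqref{eq:acc}.
\begin{enumerate}
\item[(S1)] $\hat f_t=q_t\circ m$, where $q_t$ is the second-order Taylor polynomial of $\ell_t^\val$ at $m(\Theta_t(\bar\theta))$. Then $\nu_0=0$ and $H_0=G_h^3H_\ell$.
\item[(S2)] $\hat f_t$ is the first-order Taylor polynomial of $f_t$ at $\Theta_t(\bar\theta)$. Then $\nu_0=G_{\ell h}$ and $H_0=0$.
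\item[(S3)] Every $\nabla^2f_t$ is $H_{\ell h}$-Lipschitz, and $\hat f_t$ is the second-order Taylor polynomial of $f_t$ at $\Theta_t(\bar\theta)$. Then $\nu_0=0$ and $H_0=H_{\ell h}>0$.
\end{enumerate}
Choice (S1) needs no extra smoothness, because it keeps the known map $m$ exact. For MAML, it coincides with (S3).

\begin{proposition}[Surrogate error]\label{prop:sur}
Under Assumptions~\ref{as:loss} and~\ref{as:map}, it holds for all $\theta,\theta'$, with $s:=\|\theta-\bar\theta\|$, that
\begin{align}
\|\nabla\hat\cL_t(\theta)-\nabla\cL_t(\theta)\|&\le\big(\rho\|g_t(\theta)\|+\Gamma^2\nu_0\big)s+\tfrac12\big(\Gamma G_{\ell h}\rho+\Gamma^3H_0\big)s^2,\label{eq:sur}\\
\|\nabla\cL_t(\theta)-\nabla\cL_t(\theta')\|&\le\big(L+\rho\|g_t(\theta)\|\big)\|\theta-\theta'\|.\label{eq:smooth}
\end{align}
\end{proposition}

When $\nu_0=0$, the linear term in~\eqref{eq:sur} is proportional to $\alpha K\|g_t\|$. The next proposition bounds $g_t$ with constants free of $T$.

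\begin{proposition}[Gradients after adaptation]\label{prop:grad}
Let $\ell_*:=\E_t\inf\ell_t^\val$. Under Assumptions~\ref{as:loss} and~\ref{as:map},
\begin{equation}\label{eq:self}
\bar g(\theta)^2\le2G_{\ell h}(\cL(\theta)-\ell_*).
\end{equation}
If moreover Assumption~\ref{as:var} holds and $\Gamma<2$, then
\begin{equation}\label{eq:het}
\bar g(\theta)\le\varsigma+\kappa\|\nabla\cL(\theta)\|,\qquad
\|\nabla\cL_t(\theta)-\nabla\cL(\theta)\|_\rms\le\varsigma+(\Gamma-1)\bar g(\theta),
\end{equation}
where $\kappa:=\frac1{2-\Gamma}$ and $\varsigma:=2\kappa\sigma\big(G_h+\frac{(\Gamma-1)G_{\ell h}}{G_hG_\ell}\big)$.
\end{proposition}

\subsection{Algorithm design with improved convergence}
Given a choice of surrogate, set
\begin{equation}\label{eq:lambda}
M:=3\Gamma G_{\ell h}\rho+\Gamma^3H_0,\qquad
\lambda:=\sqrt{M\epsilon}+\rho(\varsigma+\kappa\epsilon)+\Gamma^2\nu_0,\qquad
R:=\Big\lceil\frac{160\lambda\Delta}{\epsilon^2}\Big\rceil,
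\end{equation}
\[
\delta:=\frac{\epsilon}{40\lambda},\qquad
B_0:=\Big\lceil\Big(40\kappa+\frac{80\varsigma}{\epsilon}+\frac{2L}{\lambda}\Big)^2\Big\rceil,\qquad
B_1:=\Big\lceil\Big(2+\frac L\lambda\Big)^2\Big\rceil .
\]
Each iteration of Algorithm~\ref{alg:GN} adapts one batch of tasks from the current point, and then descends their surrogates along a path of length at most $\delta$. Linearizing the inner map of a composition is the classical Gauss--Newton or prox-linear device~\cite{DP}. The anchored gradient estimate is borrowed from~\cite{SVRG}.

\begin{algorithm}[ht]
\caption{Gauss--Newton MetaMiDA}\label{alg:GN}
\begin{algorithmic}[1]
\REQUIRE $\theta^0$, the parameters for (S1), $N=\lceil L/\lambda\rceil$, and $\eta=\delta/N$.
\FOR{$r=0,\dots,R-1$}
\STATE Draw i.i.d.\ tasks forming a batch $\cB_*$ of size $B_0$, and batches $\cB_0,\dots,\cB_{N-1}$ of size $B_1$ each.
\STATE Adapt all drawn tasks from $\theta^r$, and form their surrogates (S1) around $\bar\theta=x_0=\theta^r$.
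\FOR{$n=0,\dots,N-1$}
\STATE $p_n=\frac1{B_0}\sum_{t\in\cB_*}\nabla\cL_t(\theta^r)+\frac1{B_1}\sum_{t\in\cB_n}\big[\nabla\hat\cL_t(x_n)-\nabla\cL_t(\theta^r)\big]$.
\STATE $x_{n+1}=x_n-\eta\,p_n/\|p_n\|$.
\ENDFOR
\STATE $\theta^{r+1}=x_N$.
\ENDFOR
\ENSURE $\hat\theta$, drawn uniformly from the $RN$ points $x_n$ with $n<N$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Convergence of Gauss--Newton MetaMiDA]\label{thm:GN}
Let Assumptions~\ref{as:loss} and~\ref{as:map} hold.
\begin{enumerate}
\item[i)] If Assumption~\ref{as:var} holds and $\Gamma<2$, then Algorithm~\ref{alg:GN} achieves $\E\|\nabla\cL(\hat\theta)\|\le\epsilon$ with
\[
R=\Big\lceil160\Delta\Big(\frac{\sqrt M}{\epsilon^{3/2}}+\frac{\rho\varsigma}{\epsilon^2}+\frac{\rho\kappa}{\epsilon}\Big)\Big\rceil .
\]
\item[ii)] For arbitrary $\alpha>0$, and without Assumption~\ref{as:var}, use $\kappa=0$ and $\varsigma=\sqrt{2G_{\ell h}(\cL(\theta^0)-\ell_*)}$ in~\eqref{eq:lambda}. Run Algorithm~\ref{alg:GN} with $p_n=\E_t\nabla\hat\cL_t(x_n)$, and stop as soon as $\|p_n\|\le\epsilon/2$. Then it stops within $R$ iterations, at a point with $\|\nabla\cL(x_n)\|\le\epsilon$.
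\end{enumerate}
\end{theorem}

In the rest of this section, $\cO(\cdot)$ hides only $\Delta$ and the Lipschitz constants. If $\Gamma\le7/4$, then $\tau G_hG_\ell\le\Gamma-1<1$. It follows that $\rho=\cO(\tau)$, that $\varsigma=\cO(\sigma)$, and that $M$ lies between two positive constants. This gives the following corollary.

\begin{corollary}[Convergence rate]\label{cor:rate}
In Theorem~\ref{thm:GN}.i), let $\Gamma\le7/4$ and $\epsilon\le1$. Then the number of iterations and the number of tasks per iteration are
\[
R=\cO\big(\epsilon^{-3/2}+\alpha K\sigma\,\epsilon^{-2}\big),\qquad B:=B_0+NB_1=\cO\big(\sigma^2\epsilon^{-2}+\epsilon^{-3/2}\big).
\]
For the step size $\alpha=\frac{(1+T^{-1/2})^{1/K}-1}{G_hG_\ell}$ of~\cite[Corollary 7]{ZLG} and $T\ge2$, this reads $R=\cO(\epsilon^{-3/2}+\sigma T^{-1/2}\epsilon^{-2})$. In particular, $R=\cO(\epsilon^{-3/2})$ whenever $T\ge\sigma^2/\epsilon$.
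\end{corollary}

\begin{remark}[Comparison with existing bounds]
The first bound of~\cite[Theorem 6]{ZLG} is at least $\sqrt{\eta_2\Delta/(\eta_1R)}$ in the notation used there, and its constants obey $\eta_2/\eta_1\ge C_\beta G_{\ell h}\ge\frac12\sqrt TG_{\ell h}$. It thus certifies accuracy $\epsilon$ only after $\frac12\sqrt TG_{\ell h}\Delta\epsilon^{-2}$ iterations. At the same $\alpha$, Corollary~\ref{cor:rate} replaces the factor $\sqrt T$ by $\sigma/\sqrt T$. Furthermore, the batches in~\cite[Corollary 7]{ZLG} are subsets of $\{1,\dots,T\}$ of size $\Omega(\sigma^2\epsilon^{-2})$. Whenever there are that many tasks, Corollary~\ref{cor:rate} gives $R=\cO(\epsilon^{-3/2})$.
\end{remark}

\begin{remark}[Cost of an iteration]
Each drawn task is used once. Beyond its meta-gradient, it requires one product with $\Jac\Theta_t(\theta^r)$, one with its transpose, one validation Hessian-vector product, and one differentiation through $m$. The work per iteration is thus proportional to $B$, as in~\cite{ZLG}. The $N$ inner steps are sequential, but they involve derivatives of the losses only at the points reached in line 3. The next subsection counts every sequential step instead.
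\end{remark}

\subsection{Acceleration with meta-gradients only}
Algorithm~\ref{alg:EG} uses a surrogate only in its analysis. It is an extragradient form~\cite{Nem} of the online-to-nonconvex conversion of Cutkosky, Mehta, and Orabona~\cite{CMO}, and is close to the method of~\cite{PJM}. The symbol $\tilde\nabla\cL$ denotes the average of $\nabla\cL_t$ over $B_0$ fresh i.i.d.\ tasks, and $\Pi$ is the projection onto the ball of radius $\delta/N$ around the origin.

\begin{algorithm}[ht]
\caption{Momentum MetaMiDA}\label{alg:EG}
\begin{algorithmic}[1]
\REQUIRE $\theta^0$, the parameters for (S2) or (S3), and $N=\lceil\sqrt{L/\lambda}\,\rceil$.
\FOR{$r=0,\dots,R-1$}
\STATE $x_0=\theta^r$ and $v_0=0$.
\FOR{$n=1,\dots,N$}
\STATE $w_n'=x_{n-1}+\frac12v_{n-1}$ and $d_n=\Pi\big(v_{n-1}-\frac2L\tilde\nabla\cL(w_n')\big)$.
\STATE $w_n=x_{n-1}+\frac12d_n$ and $v_n=\Pi\big(v_{n-1}-\frac2L\tilde\nabla\cL(w_n)\big)$.
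\STATE $x_n=x_{n-1}+d_n$.
\ENDFOR
\STATE $\theta^{r+1}=x_N$ and $\bar w^r=\frac1N\sum_{n=1}^Nw_n$.
\ENDFOR
\ENSURE $\hat\theta$, drawn uniformly from $\bar w^0,\dots,\bar w^{R-1}$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Convergence of momentum MetaMiDA]\label{thm:EG}
Let Assumptions~\ref{as:loss}--\ref{as:map} hold with $\Gamma<2$. Then Algorithm~\ref{alg:EG} achieves $\E\|\nabla\cL(\hat\theta)\|\le\epsilon$ with $2\lceil\sqrt{L/\lambda}\,\rceil\lceil160\lambda\Delta\epsilon^{-2}\rceil$ mini-batch meta-gradients. If $\Gamma\le7/4$, $\epsilon\le1$, and $\alpha K\sigma=\cO(1)$, this number is $\cO(\epsilon^{-2})$ for (S2), and
\[
\cO\big(\epsilon^{-7/4}+\sqrt{\alpha K\sigma}\,\epsilon^{-2}\big)\quad\text{for (S3)}.
\]
\end{theorem}

\section{Matching lower bounds}
This section shows that neither rate can be improved, even for MAML. In that case $G_h=1$, $H_h=0$, and one can write $G:=G_\ell=G_{\ell h}$ and $H:=H_\ell$. An \emph{instance} is a family of $C^\infty$ losses, in any dimension, that satisfies Assumptions~\ref{as:loss}--\ref{as:map} and $\cL(0)-\inf\cL\le\Delta$. Two classes of algorithms are considered.

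A \emph{general} algorithm may be randomized. In each round it queries up to $q$ points, where $q$ is arbitrary but independent of the dimension. For each point and each task, it receives the whole adaptation trajectory, together with the values and all derivatives of both losses at every point of that trajectory. An iteration of Algorithm~\ref{alg:GN} is one such round with $q=1$.

A \emph{zero-respecting} algorithm~\cite{CDHS} receives in each round the meta-gradients $\nabla\cL_t$ of all tasks at its queries. Its queries and its output are supported on coordinates in which some meta-gradient from an earlier round was nonzero. When started at the origin, Algorithm~\ref{alg:EG} and the algorithm of~\cite{ZLG} are of this kind.

\begin{theorem}[Lower bounds]\label{thm:low}
There is an absolute constant $c_0>0$ with the following property. Let $K\ge1$, let $T$ be even, and suppose that
\[
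\Gamma<2,\qquad \lambda_\star:=\sqrt{H\epsilon}+\alpha KH\sigma\le G,\qquad \epsilon^2\le c_0\lambda_\star\Delta .
\]
\begin{enumerate}
\item[i)] Every general algorithm with at most $c_0\lambda_\star\Delta\epsilon^{-2}$ rounds has $\E\|\nabla\cL(\hat\theta)\|>\epsilon$ on some instance.
\item[ii)] On some instance, every zero-respecting algorithm with at most $c_0\sqrt{G\lambda_\star}\,\Delta\epsilon^{-2}$ rounds has $\|\nabla\cL(\hat\theta)\|>\epsilon$.
\end{enumerate}
\end{theorem}

For MAML with $\Gamma\le7/4$, the quantities $L,M,\rho,\varsigma$ equal $G,H,\tau H,\sigma$ up to absolute factors. Also $\tau H\epsilon\le H\epsilon/G\le\sqrt{H\epsilon}$ when $\lambda_\star\le G$. Hence $\lambda$ and $\lambda_\star$ have the same order, and the three theorems combine as follows.

\begin{corollary}[Optimal iteration complexity]
Under the conditions of Theorem~\ref{thm:low} and $\Gamma\le7/4$, the optimal numbers of rounds for general and for zero-respecting algorithms are, up to absolute factors,
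\[
\Delta\Big(\frac{\sqrt H}{\epsilon^{3/2}}+\frac{\alpha KH\sigma}{\epsilon^2}\Big)
\qquad\text{and}\qquad
\Delta\sqrt G\Big(\frac{H^{1/4}}{\epsilon^{7/4}}+\frac{\sqrt{\alpha KH\sigma}}{\epsilon^2}\Big).
\]
\end{corollary}

\begin{remark}[Origin of the construction]
The terms in $\epsilon^{-3/2}$ and $\epsilon^{-7/4}$ are the single-level lower bounds of~\cite{CDHS} and~\cite{Zhou}. The new terms are those containing $\alpha K\sigma$. The proof takes the chain of hidden directions from~\cite{CDHS}, and the idea of delaying each link by a quadratic block from~\cite{Zhou}. Its new ingredient is to arrange the chain in a smooth binary search tree, so that only one piece is active at each length scale. Such a function is the derivative, in one direction, of a function with a Lipschitz Hessian; the formula used is the dyadic extension familiar from trace theorems. Two tasks with opposite validation slopes then turn this derivative into their meta-loss.
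\end{remark}

\section{Concluding remarks}
The $\epsilon^{-2}$ part of the iteration complexity of meta-learning is governed by the product of the adaptation length $\alpha K$ and the task heterogeneity $\sigma$. When this product is small, the single-level rates $\epsilon^{-3/2}$ and $\epsilon^{-7/4}$ are attainable without third derivatives of the training losses. Otherwise the exponent $2$ is unavoidable.

The algorithms need the problem constants, and no claim is made that they minimize the total number of sampled tasks. The lower bounds use high dimension and assume $\lambda_\star\le G$, and the second one covers only zero-respecting algorithms.

\appendices

\section{Proof of Proposition~\ref{prop:sur}}\label{app:sur}
The $\theta_z$-rows of $\Jac\Phi_t-I$ equal $-\alpha\nabla^2\ell_t^\trn(m)\,\Jac m$, and its other rows vanish. Thus $\|\Jac\Phi_t-I\|\le\gamma-1$, and $\Jac\Phi_t$ is Lipschitz with constant $\alpha(G_h^2H_\ell+G_\ell H_h)$. Since $\Jac\Theta_t$ is a product of $K$ such Jacobians,
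\begin{equation}\label{eq:jac}
\|\Jac\Theta_t\|\le\Gamma,\qquad\|\Jac\Theta_t-I\|\le\Gamma-1 .
\end{equation}
Changing one factor at a time shows that $\Jac\Theta_t$ is Lipschitz with constant
\[
\sum_{k=0}^{K-1}\gamma^{K-1}\alpha(G_h^2H_\ell+G_\ell H_h)\gamma^k\le\rho .
\]
In particular, $\|\Theta_t(\theta)-\hat\Theta_t(\theta)\|\le\rho s^2/2$ and $\|\hat\Theta_t(\theta)-\Theta_t(\bar\theta)\|\le\Gamma s$.

Write $\bar J:=\Jac\Theta_t(\bar\theta)$. By the chain rule,
\begin{align*}
\nabla\cL_t(\theta)-\nabla\hat\cL_t(\theta)
&=(\Jac\Theta_t(\theta)-\bar J)^\top\nabla f_t(\Theta_t(\theta))
+\bar J^\top\big[\nabla f_t(\Theta_t(\theta))-\nabla f_t(\hat\Theta_t(\theta))\big]\\
&\quad+\bar J^\top(\nabla f_t-\nabla\hat f_t)(\hat\Theta_t(\theta)).
\end{align*}
The $\theta_h$-rows of $\Jac\Theta_t$ are those of the identity. Hence the first term involves only $g_t(\theta)$, and its norm is at most $\rho s\|g_t(\theta)\|$. The second term has norm at most $\Gamma G_{\ell h}\rho s^2/2$. By~\eqref{eq:acc}, the third has norm at most $\Gamma^2\nu_0s+\Gamma^3H_0s^2/2$. This proves~\eqref{eq:sur}.

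Inequality~\eqref{eq:smooth} follows in the same way from
\[
\nabla\cL_t(\theta)-\nabla\cL_t(\theta')=(\Jac\Theta_t(\theta)-\Jac\Theta_t(\theta'))^\top\nabla f_t(\Theta_t(\theta))+\Jac\Theta_t(\theta')^\top\big[\nabla f_t(\Theta_t(\theta))-\nabla f_t(\Theta_t(\theta'))\big].
\]

\section{Proof of Proposition~\ref{prop:grad}}
A gradient step of size $1/G_{\ell h}$ on $f_t$ shows that $\|\nabla f_t\|^2\le2G_{\ell h}(f_t-\inf\ell_t^\val)$. Evaluating at $\Theta_t(\theta)$ and averaging over $t$ gives~\eqref{eq:self}.

For~\eqref{eq:het}, all tasks are compared with one trajectory that does not depend on $t$. Let $\Phi_\circ$ be the step map of the average loss $\ell^\trn$, and let $e_k:=\|\Phi_t^k(\theta)-\Phi_\circ^k(\theta)\|_\rms$. Applying Assumption~\ref{as:var} at the point $m(\Phi_\circ^k(\theta))$ gives $e_{k+1}\le\gamma e_k+\alpha\sigma$. Therefore $e_K\le\sigma(\Gamma-1)/(G_hG_\ell)$.

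Put $v:=\E_t\nabla f_t(\Phi_\circ^K(\theta))$. Since $\nabla f_t=\Jac m^\top\nabla\ell_t^\val(m)$, Assumptions~\ref{as:loss}--\ref{as:map} yield
\[
\|\nabla f_t(\Theta_t(\theta))-v\|_\rms\le G_{\ell h}e_K+G_h\sigma\le\frac{\varsigma}{2\kappa}=:\sigma'.
\]
Together with~\eqref{eq:jac}, this gives $\|\nabla\cL(\theta)\|\ge(2-\Gamma)\|v\|-\Gamma\sigma'$. Because $\kappa\Gamma+1=2\kappa$,
\[
\bar g(\theta)\le\|v\|+\sigma'\le\kappa\|\nabla\cL(\theta)\|+\varsigma .
\]
Finally, $\|\nabla\cL_t(\theta)-\nabla f_t(\Theta_t(\theta))\|\le(\Gamma-1)\|g_t(\theta)\|$. As the mean minimizes the mean squared deviation,
\[
\|\nabla\cL_t(\theta)-\nabla\cL(\theta)\|_\rms\le\|\nabla\cL_t(\theta)-v\|_\rms\le\sigma'+(\Gamma-1)\bar g(\theta),
\]
and $\sigma'\le\varsigma$ completes the proof.

\section{Proof of Theorem~\ref{thm:GN}}
\emph{Part i).} Condition on $\theta^r$, and apply Lemma~\ref{lem:ball} of Appendix~\ref{app:lem} with $\bar\theta=\theta^r$. All points $x_n$ lie in the ball of that lemma. Let $e_n:=p_n-\nabla\cL(x_n)$. Then
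\[
\langle\nabla\cL(x_n),p_n/\|p_n\|\rangle\ge\|p_n\|-\|e_n\|.
\]
Moreover, $\eta L\le\delta\lambda\le\xi$ and $\eta\rho\bar g(x_n)\le\xi$. Integrating~\eqref{eq:smooth} along the step therefore gives
\begin{equation}\label{eq:desc}
\cL(x_{n+1})\le\cL(x_n)-\eta(\|p_n\|-\|e_n\|)+\eta\xi
\le\cL(x_n)-\eta\|\nabla\cL(x_n)\|+2\eta\|e_n\|+\eta\xi .
\end{equation}
The error $e_n$ is the sum of the sampling error of $\cB_*$, the sampling error of $\cB_n$, and the bias $\E_t\nabla\hat\cL_t(x_n)-\nabla\cL(x_n)$. The batch $\cB_n$ is independent of $x_n$. By parts ii), iii), and i) of Lemma~\ref{lem:ball}, each of the three has expected norm at most $\xi$.

Insert $\E[\|e_n\|\mid\theta^r]\le3\xi$ into~\eqref{eq:desc}, and then use $\xi\le(\epsilon+\|\nabla\cL(x_n)\|)/40$. This gives
\[
\tfrac{33}{40}\,\E\|\nabla\cL(x_n)\|\le\frac{\E[\cL(x_n)-\cL(x_{n+1})]}{\eta}+\tfrac7{40}\epsilon .
\]
Averaging over the $RN$ steps, and noting that $\Delta/(R\delta)\le\epsilon/4$, yields $\frac{33}{40}\E\|\nabla\cL(\hat\theta)\|\le\frac{17}{40}\epsilon$.

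\emph{Part ii).} Suppose inductively that $\cL(\theta^r)\le\cL(\theta^0)$. Then $\bar g(\theta^r)\le\varsigma$ by~\eqref{eq:self}, so~\eqref{eq:gball} holds with $\kappa=0$. The proof of Lemma~\ref{lem:ball}.i) now applies with $\xi=\epsilon/40$. Thus $\|e_n\|\le\epsilon/40$, and~\eqref{eq:desc} holds.

Each step with $\|p_n\|>\epsilon/2$ consequently lowers $\cL$ by at least $0.45\,\eta\epsilon$, which maintains the induction. If the algorithm did not stop in $R$ iterations, the total decrease would be at least $0.45R\delta\epsilon>\Delta$, which is impossible. At the stopping point, $\|\nabla\cL(x_n)\|\le\epsilon/2+\epsilon/40$.

\section{Proof of Theorem~\ref{thm:EG}}
Condition on $\theta^r$, and apply Lemma~\ref{lem:ball} with $\bar\theta=\theta^r$. All points $x_n,w_n,w_n',\bar w^r$ lie in its ball. For (S2) and (S3), the function $Q:=\E_t\hat\cL_t$ is a polynomial of degree at most two, with $\|\nabla^2Q\|\le L$. On the ball, $\|\nabla Q-\nabla\cL\|\le\xi$.

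Write the two estimates of step $n$ as $p_n=\nabla Q(w_n)+e_n$ and $p_n'=\nabla Q(w_n')+e_n'$. By Lemma~\ref{lem:ball}, both errors have expected norm at most $2\xi$.

If $v^+=\Pi(v-\frac2Lp)$ and $\|u\|\le\delta/N$, then the optimality condition of the projection gives
\[
\langle p,v^+-u\rangle\le\tfrac L4\big(\|v-u\|^2-\|v^+-u\|^2-\|v^+-v\|^2\big).
\]
Apply this to $v_n$ with comparator $u$, and to $d_n$ with comparator $v_n$. The sum of the two inequalities is
\[
\langle p_n,v_n-u\rangle+\langle p_n',d_n-v_n\rangle\le\tfrac L4\big(\|v_{n-1}-u\|^2-\|v_n-u\|^2-\|d_n-v_n\|^2-\|d_n-v_{n-1}\|^2\big).
\]
Since $w_n-w_n'=\frac12(d_n-v_{n-1})$, it also holds that
\[
\langle\nabla Q(w_n)-\nabla Q(w_n'),d_n-v_n\rangle\le\tfrac L4\big(\|d_n-v_n\|^2+\|d_n-v_{n-1}\|^2\big).
\]
Adding the last two displays and summing over $n$ leads to
\begin{equation}\label{eq:reg}
\sum_{n=1}^N\langle\nabla Q(w_n),d_n-u\rangle\le\frac{L\delta^2}{4N^2}+\frac{2\delta}N\sum_{n=1}^N(\|e_n\|+\|e_n'\|).
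\end{equation}
This holds for every realization and every $u$ with $\|u\|\le\delta/N$.

As $\nabla Q$ is affine, $\langle\nabla Q(w_n),d_n\rangle=Q(x_n)-Q(x_{n-1})$ and $\sum_n\nabla Q(w_n)=N\nabla Q(\bar w^r)$. With $u=-\frac\delta N\nabla Q(\bar w^r)/\|\nabla Q(\bar w^r)\|$, the left side of~\eqref{eq:reg} becomes
\[
Q(x_N)-Q(x_0)+\delta\|\nabla Q(\bar w^r)\|.
\]
Replacing $Q$ by $\cL$ changes this by at most $2\delta\xi$. The right side of~\eqref{eq:reg} has expectation at most $\delta\xi+8\delta\xi$, because $L/N^2\le\lambda$. Using $\xi\le(\epsilon+\|\nabla\cL(\bar w^r)\|)/40$ gives
\[
\tfrac{29}{40}\,\E\|\nabla\cL(\bar w^r)\|\le\frac{\E[\cL(\theta^r)-\cL(\theta^{r+1})]}{\delta}+\tfrac{11}{40}\epsilon .
\]
Averaging over $r$ yields $\frac{29}{40}\E\|\nabla\cL(\hat\theta)\|\le\frac{21}{40}\epsilon$.

The stated orders follow from~\eqref{eq:lambda}. For (S2), one has $L\le\lambda=\cO(1)$. For (S3), one has $\sqrt{H_{\ell h}\epsilon}\le\lambda=\cO(\sqrt\epsilon+\tau\sigma)$.

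\section{Proof of Theorem~\ref{thm:low}}\label{app:low}
Symbols introduced in this appendix are local to it and to Lemma~\ref{lem:tree}. The letter $C$ denotes absolute constants. They do not depend on the small absolute constant $c$ used below, and $c_0$ is chosen after $c$. Note that $\tau G\le\Gamma-1<1$.

\subsection{A chain arranged in a binary tree}
Fix smooth nonnegative functions of one variable as follows.
\begin{itemize}
\item $\psi$ is nonincreasing, equals $1$ on $(-\infty,0.1]$, and vanishes on $[0.2,\infty)$.
\item $\bar\psi$ is nondecreasing, vanishes on $(-\infty,0.3]$, and equals $1$ on $[0.4,\infty)$.
\item $\varrho$ is nonincreasing, is constant on $(-\infty,0.05]$, has $\varrho'\le-3$ on $[0.1,0.4]$, and vanishes on $[0.5,\infty)$.
\item $\omega$ has a compactly supported derivative, with $0\le\omega'\le1$ everywhere and $\omega'=1$ on $[-1,3]$.
\end{itemize}
The variable $x$ consists of blocks $x_i\in\R^p$. The construction uses a symmetric matrix $A$, unit vectors $u_i\in\R^p$, and $b_i:=Au_i$, such that
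\begin{equation}\label{eq:A}
\tfrac12I\preceq A\preceq\frac{CG}{\lambda_\star}I,\qquad\|b_i\|\le2,\qquad\langle b_i,u_i\rangle=1 .
\end{equation}
For part i), let $A=I$, and draw the $u_i$ independently and uniformly from the unit sphere.

For part ii), let $n:=2\lceil\sqrt{G/\lambda_\star}\rceil$ and $p:=n+1$, with coordinates indexed by $0,\dots,n$. All $u_i$ equal $u:=(\frac12,\frac{\sqrt3}{2\sqrt n},\dots,\frac{\sqrt3}{2\sqrt n})$. The tridiagonal matrix $A$ is defined by
\[
z^\top Az:=\bar z_0^2+n\sum_{k=1}^n(\bar z_k-\bar z_{k-1})^2,\qquad\bar z_k:=z_k/[u]_k .
\]
Then $\|z\|^2\le\max_k\bar z_k^2\le2z^\top Az$, $\|A\|\le12n^2$, and $b_i=(2,0,\dots,0)$. So~\eqref{eq:A} holds in both cases.

Take a complete binary tree of height $J\ge1$, with its leaves at level $0$. A leaf has one block, which forms its \emph{list}. An internal node has three blocks, called entry, center, and exit. Its list consists of five consecutive pieces:
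\[
\text{entry},\quad\text{list of the left child},\quad\text{center},\quad\text{list of the right child},\quad\text{exit}.
\]
Number the blocks $1,\dots,N$ in the order of the root's list, so that $N-1\ge2^J$. Let $j(i)$ be the level of the node that has block $i$, and let $\Lambda_j:=2^{j/2}$. With $r_0:=0$, define
\[
\tilde x_i:=x_i/\Lambda_{j(i)},\qquad r_i:=\|\tilde x_i-u_i\|,\qquad
\lk_i:=\Lambda_{j(i)}\,\psi(r_{i-1})\,\omega(\langle b_i,\tilde x_i\rangle).
\]
The function $\lk_i$ is the \emph{link} from block $i-1$ to block $i$. An internal node \emph{owns} the four links between its five pieces, and the root also owns $\lk_1$. Every link has exactly one owner.

Let $v$ be a node of level $j\ge1$, with center block $o$. Define $Z_v$ as $\Lambda_j\varrho(r_o)$ plus the links owned by $v$. These terms involve only blocks of levels $j$ and $j-1$. Therefore $0\le Z_v\le C_1\Lambda_j$ for an absolute constant $C_1$, and $\|\nabla^kZ_v\|\le C\Lambda_j^{1-k}$ for $k\le3$.

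Set $\bar P_0:=0$ and $\bar P_j:=2\bar P_{j-1}+C_1\Lambda_j$, so that $\bar P_j\le C\Lambda_j^2$. Define $P_v:=0$ at the leaves, and otherwise
\begin{equation}\label{eq:rec}
P_v:=Z_v+(1-\bar\psi(r_o))\bar P_{j-1}+\bar\psi(r_o)P_{\mathrm{left}(v)}+\psi(r_o)P_{\mathrm{right}(v)} .
\end{equation}
By induction, $0\le P_v\le\bar P_j$. The factors $\bar\psi(r_o)$ and $\psi(r_o)$ are called \emph{gates}. Let $w_v$ be the product of the gates on the path from the root to $v$. Unrolling~\eqref{eq:rec} gives $-P_{\mathrm{root}}=\sum_{j=1}^J\bar E_j$, where
\[
\bar E_j:=-\sum_{v\text{ of level }j}w_v\big[Z_v+(1-\bar\psi(r_o))\bar P_{j-1}\big].
\]
Finally, put $\bar Q:=\frac12\sum_i\Lambda_{j(i)}\tilde x_i^\top A\tilde x_i$ and $\bar F:=\bar Q+\sum_j\bar E_j$. The properties of these functions are proved in Lemma~\ref{lem:tree}.

\subsection{Scaling}
Let $\mu:=c\lambda_\star$, $\delta_0:=120\epsilon/(c\mu)$, and $\delta_j:=\Lambda_j\delta_0$. Define $F(x):=c\mu\delta_0^2\bar F(x/\delta_0)$, and obtain $Q$ and $E_j$ from $\bar Q$ and $\bar E_j$ in the same way. From now on, $\tilde x_i=x_i/\delta_{j(i)}$. For $k\le3$ and every interval $\mathcal I$ of levels, Lemma~\ref{lem:tree} and~\eqref{eq:A} give
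\begin{equation}\label{eq:E}
\|\nabla^kE_j\|\le Cc\mu\delta_j^{2-k},\qquad
\Big\|\nabla^2\sum_{j\in\mathcal I}E_j\Big\|\le Cc\mu,\qquad
\|\nabla^2Q\|\le Cc^2G .
\end{equation}
The lemma also gives $\|\nabla F\|\ge3\epsilon$ whenever $r_N>0.1$, and
\[
F(0)-\inf F\le C2^J\epsilon^2/(c^2\lambda_\star).
\]
Choose the largest $J$ for which the right side is at most $\Delta$. If $c_0$ is small enough, then $J\ge1$ and
\begin{equation}\label{eq:N}
N-1\ge2^J\ge c_0\lambda_\star\Delta\epsilon^{-2}.
\end{equation}
The next goal is an instance with the property
\begin{equation}\label{eq:goal}
\|\nabla\cL\|\ge2\epsilon\quad\text{whenever }r_N>0.1 .
\end{equation}
If $\tau H\sigma\le\sqrt{H\epsilon}$, give every task the losses $\ell^\trn=0$ and $\ell^\val=F$. Then $\cL=F$. This is an instance, because~\eqref{eq:E} gives $\|\nabla^2F\|\le G$ and $\|\nabla^3F\|\le Cc\mu/\delta_0\le Cc^4\lambda_\star^2/\epsilon\le H$.

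The next two subsections treat the case $\tau H\sigma>\sqrt{H\epsilon}$. With $Y:=\tau\sigma$, one then has
\begin{equation}\label{eq:small}
\mu\le2cHY,\qquad\mu\le cG,\qquad\tau\mu\le c .
\end{equation}

\subsection{Realizing $F$ by one adaptation step}
Let $\chi$ be a smooth odd function that equals the identity on $[-1,1]$ and vanishes outside $[-2,2]$. Add a scalar variable $y$, write $\phi=(y,x)$, and define
\begin{align*}
W(\phi)&:=\sum_{j:\,\delta_j\le Y}\delta_j\,\chi(y/\delta_j)E_j(x),\qquad\qquad
\ell(\phi):=\frac{W(\phi)}Y+\frac{\mu Y^2}6\chi(y/Y)^3,\\
V(\phi)&:=Q(x)+\sum_{j:\,\delta_j>Y}E_j(x)+\frac\mu2\Big[y^2-Y^2(\chi^2\chi')(y/Y)\Big].
\end{align*}
The bracket vanishes for $|y|\le Y$, and equals $y^2$ for $|y|\ge2Y$.

Consider a derivative of the $j$th term of $W$, of order $k_1$ in $y$ and $k_2$ in $x$. Its norm is at most
\[
Cc\mu\,\delta_j^{3-k_1-k_2}\,|\chi^{(k_1)}(y/\delta_j)|.
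\]
If $k_1+k_2\le2$, the sum over $j$ is bounded by a geometric series. Now let $k_1+k_2=3$. Levels with $|y|/\delta_j\ge2$ contribute nothing, and at most two levels have $1<|y|/\delta_j<2$. The levels with $|y|\le\delta_j$ form an interval, and their terms equal $yE_j(x)$. Together they contribute zero if $k_1\ge2$, an interval sum of Hessians if $k_1=1$, and at most $Cc\mu\sum_{j:\,\delta_j\ge|y|}|y|/\delta_j\le Cc\mu$ if $k_1=0$. Thus~\eqref{eq:E} and~\eqref{eq:small} yield, for $0\le k\le3$,
\begin{equation}\label{eq:WV}
\|\nabla^kW\|\le Cc\mu Y^{3-k},\quad\|\nabla^k\ell\|\le C\mu Y^{2-k},\quad\|\nabla^2V\|\le CcG,\quad\|\nabla^3V\|\le C\mu/Y .
\end{equation}

Consider two tasks, labeled $\pm$, with training losses $\mp\ell$ and validation losses $V\pm\sigma y$. One GD step of size $\tau$ sends $\phi$ to $\phi\pm a$, where $a:=\tau\nabla\ell(\phi)$. The two meta-losses are
\[
\cM_\pm(\phi):=V(\phi\pm a)\pm\sigma y+Y\partial_y\ell(\phi).
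\]
In their average $\cM$, the terms containing $\chi^2\chi'$ cancel, which leaves
\[
\cM=Q+\sum_{j:\,\delta_j>Y}E_j+\frac\mu2y^2+U,\qquad U:=\partial_yW+U_1,\qquad U_1:=\frac{V(\phi+a)+V(\phi-a)}2-V(\phi).
\]
The function $U$ has three properties.

First, $U$ is even in $y$. Indeed, $W$ and $\ell$ are odd in $y$ and $V$ is even, so the reflection $y\mapsto-y$ exchanges $V(\phi+a)$ and $V(\phi-a)$.

Second, $U(0,x)=\sum_{j:\,\delta_j\le Y}E_j(x)$, so that $\cM(0,x)=F(x)$. Indeed, at $y=0$ the vector $a$ points along the $y$-axis and has norm at most $C\tau\mu Y\le Y$. Hence $U_1(0,x)=0$.

Third, $\|\nabla^2U\|\le\mu/2$. For $\partial_yW$, the bound $Cc\mu$ follows from~\eqref{eq:WV}. For $U_1$, the chain rule gives, with all norms taken as suprema,
\[
\|\nabla^2U_1\|\le\|\nabla^3V\|\|a\|+\|\nabla^2V\|\Big(2\tau\|\nabla^2\ell\|+\tau^2\|\nabla^2\ell\|^2+\tau\|\nabla^3\ell\|\|a\|\Big).
\]
The last term has this form because the second derivative of $a$ multiplies the difference $\frac12[\nabla V(\phi+a)-\nabla V(\phi-a)]$. By~\eqref{eq:small} and~\eqref{eq:WV}, the right side is at most $C\tau\mu^2+CcG\tau\mu\le Cc\mu$. A small $c$ proves the claim.

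The three properties imply $y\,\partial_y\cM\ge\mu y^2/2$ and $\|\nabla_x\cM(y,x)-\nabla F(x)\|\le\mu|y|/2\le|\partial_y\cM|$. Consequently,
\begin{equation}\label{eq:M}
\cM(y,x)\ge\cM(0,x)=F(x),\qquad\|\nabla\cM(y,x)\|\ge\|\nabla F(x)\|/\sqrt2 .
\end{equation}

\subsection{Splitting the step into $K$ steps}
For $0\le k<K$, the map $\phi\mapsto\phi\pm\alpha k\nabla\ell(\phi)$ is a diffeomorphism with a $2$-Lipschitz inverse, since $\tau\|\nabla^2\ell\|\le1/2$. Define $\ell_{\pm,k}$ through the Moreau-envelope (Hopf--Lax) relation
\[
\ell_{\pm,k}\big(\phi\pm\alpha k\nabla\ell(\phi)\big):=\mp\ell(\phi)-\tfrac{\alpha k}2\|\nabla\ell(\phi)\|^2 .
\]
Differentiating and canceling the invertible factor $I\pm\alpha k\nabla^2\ell$ gives
\begin{equation}\label{eq:line}
\nabla\ell_{\pm,k}\big(\phi\pm\alpha k\nabla\ell(\phi)\big)=\mp\nabla\ell(\phi).
\end{equation}
The Hessian at the same point is $\mp\nabla^2\ell\,(I\pm\alpha k\nabla^2\ell)^{-1}$. Hence $\ell_{\pm,k}$ is bounded, and its first three derivatives are bounded by $1$, $2$, and $8$ times the corresponding suprema for $\ell$. By~\eqref{eq:small} and~\eqref{eq:WV}, these bounds are at most $Cc\sigma$, $CcG$, and $CcH$.

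Add a scalar variable $s$, which will count the steps. Let $\varphi$ be a smooth function with values in $[0,1]$ that equals $1$ on $[-1,1]$ and is supported in $(-2,2)$. For a large $S$, choose a smooth $\zeta$ such that
\begin{itemize}
\item $\zeta'=-4S/\alpha$ on $(-\infty,8KS]$, and $\zeta'=0$ for all large arguments;
\item $-4S/\alpha\le\zeta'\le0$, $|\zeta''|\le G/2$, and $|\zeta'''|\le H/2$ everywhere.
\end{itemize}
Give half of the $T$ tasks each sign, with losses
\[
\ell_\pm^\trn(s,\phi):=\zeta(s)+\sum_{k=0}^{K-1}\varphi(s/S-4k)\,\ell_{\pm,k}(\phi),\qquad
\ell_\pm^\val(s,\phi):=V(\phi)\pm\sigma y+\frac G2(s-4KS)^2 .
\]
At most one term of the sum is nonzero at any point. Terms containing a derivative of $\varphi$ tend to zero as $S\to\infty$, uniformly in $(s,\phi)$ and in the $u_i$. So Assumption~\ref{as:loss} holds for small $c$ and large $S$. The training gradients lie within distance $\sigma$ of the common vector $(\zeta'(s),0)$, and the validation gradients have variance $\sigma^2$. Thus Assumption~\ref{as:var} holds too.

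If $|s|<S$, then~\eqref{eq:line} shows by induction that $k$ adaptation steps lead to $(s+4kS,\ \phi\pm\alpha k\nabla\ell(\phi))$. Therefore
\begin{equation}\label{eq:Kstep}
\cL_\pm(s,\phi)=\cM_\pm(\phi)+\tfrac G2s^2\qquad\text{for }|s|<S .
\end{equation}

If $|s|\ge S$, note that each step changes $s$ by $-\alpha\zeta'(s)+o(1)$ as $S\to\infty$. A start at $s\le-S$ ends below $4KS-S+o(1)$. A start at $s\ge S$ ends above $4KS+S-o(1)$, whether or not it passes $8KS$. In both cases the final value is at distance at least $S/2$ from $4KS$. Hence $\cL\ge\min_\pm\inf(V\pm\sigma y)+GS^2/8$ and $\bar g\ge GS/2$. For large $S$, the first bound gives $\cL\ge\cL(0)$, and the second gives $\|\nabla\cL\|\ge2\epsilon$ through~\eqref{eq:het}.

Combining the two cases with~\eqref{eq:M} proves $\cL(0)-\inf\cL\le\Delta$ and~\eqref{eq:goal}.

\subsection{Information revealed in one round}
The following argument is written for the instance just built. For the simpler instance with $\ell^\trn=0$, drop $s$ and $y$, and take $\ell=0$ and $V=F$.

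\emph{Truncation at $i$} means replacing $r_{i'}$ by the constant $1$, for all $i'\ge i$, in every definition. It has the following properties.
\begin{itemize}
\item It leaves $E_j$, $\ell$, and $V$ unchanged on the open set where $r_{i'}>1/2$ for all $i'\ge i$.
\item It removes all links after $\lk_i$. So the truncated $E_j$ depend only on $u_1,\dots,u_i$, and they depend on $x_i,\dots,x_N$ only through $\langle b_i,x_i\rangle$ in $\lk_i$.
\item The bounds~\eqref{eq:E} and~\eqref{eq:WV} remain valid, by Lemma~\ref{lem:tree}. So the truncated losses are well defined.
\end{itemize}

\emph{Part i).} The link $\lk_i$ occurs in a single $\bar E_j$, with a coefficient of modulus at most one. Hence the gradient of the truncated $\ell$ with respect to $(x_i,\dots,x_N)$ has norm at most $Cc\mu\delta_0\le\delta_0/(10\tau)$. By~\eqref{eq:line}, the truncated training losses obey the same bound.

Consider a query with $r_{i'}>3/4$ for all $i'\ge i$. Along its truncated trajectories, each of these $r_{i'}$ changes by at most $0.1$. Passing to a preimage under a truncated map $\phi\mapsto\phi\pm\alpha k\nabla\ell(\phi)$ changes it by at most another $0.1$. All these points therefore have $r_{i'}>1/2$. Since preimages are unique, the true and the truncated losses agree near every point of the trajectories. So the query receives the same answer from the true and the truncated losses.

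Now simulate the algorithm, answering round $i$ with the losses truncated at $i$, and regard its output as a query in one extra round. By~\eqref{eq:N}, there are at most $N$ rounds in total. The queries of round $i$ depend only on the algorithm's randomness and on $u_1,\dots,u_{i-1}$.

For a fixed $z$, the event $\|z-u_{i'}\|\le3/4$ forces $\langle u_{i'},z/\|z\|\rangle^2\ge7/16$. By Markov's inequality, it has probability at most $3/p$. Choose $p\ge12qN^2$. Then, with probability at least $3/4$, every query of every round $i$ has $r_{i'}>3/4$ for all $i'\ge i$.

On this event the simulation coincides with the true run, and the output has $r_N>3/4$. By~\eqref{eq:goal}, the average of $\E\|\nabla\cL(\hat\theta)\|$ over the $u_i$ is at least $\frac32\epsilon$. Some choice of the $u_i$ therefore proves part i).

\emph{Part ii).} Let $\cV_{i,k}$ be the coordinate subspace in which $s=0$, all blocks after $i$ vanish, and block $i$ is supported on its coordinates $0,\dots,k$. If $k\le n/2$, every point of $\cV_{i,k}$ has $r_{i'}^2\ge3/8>1/4$ for all $i'\ge i$. So truncation at $i$ has no effect on $\ell$ and $V$ near this subspace.

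Take a point of $\cV_{i,k}$ with $k\le n/2$. Since $b_i=(2,0,\dots,0)$, both $\nabla\ell$ and the range of $\nabla^2\ell$ lie in $\cV_{i,0}$. Thus $\phi\pm a$ stays in $\cV_{i,k}$. As $A$ is tridiagonal, $\nabla V(\phi\pm a)\in\cV_{i,k+1}$. By~\eqref{eq:Kstep} and the chain rule, $\nabla\cL_\pm\in\cV_{i,k+1}$.

The algorithm starts in $\cV_{1,0}$, and $\cV_{i,n/2}\subset\cV_{i+1,0}$. After at most $(N-1)n/2$ rounds, its output therefore lies in $\cV_{N,0}$, where~\eqref{eq:goal} applies. Finally, \eqref{eq:N} gives $(N-1)n/2\ge c_0\sqrt{G\lambda_\star}\,\Delta\epsilon^{-2}$.

\section{Useful lemmas}\label{app:lem}
This appendix proves the two lemmas used above.

\begin{lemma}\label{lem:ball}
Let Assumptions~\ref{as:loss}--\ref{as:map} hold with $\Gamma<2$. Let $a$ be the minimum of $\|\nabla\cL\|$ on the closed ball of radius $\delta$ around $\bar\theta$, and let $\xi:=(\epsilon+a)/40$. Then every $\theta$ in this ball satisfies
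\begin{enumerate}
\item[i)] $\rho\bar g(\theta)\delta\le\xi$ and $\|\nabla\hat\cL_t(\theta)-\nabla\cL_t(\theta)\|_\rms\le\xi$;
\item[ii)] $\|\nabla\cL_t(\theta)-\nabla\cL(\theta)\|_\rms\le\sqrt{B_0}\,\xi$;
\item[iii)] $\|\nabla\hat\cL_t(\theta)-\nabla\cL_t(\bar\theta)\|_\rms\le\sqrt{B_1}\,\xi$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $\bar g$ is $\Gamma G_{\ell h}$-Lipschitz. Applying~\eqref{eq:het} at the point where $a$ is attained gives, throughout the ball,
\begin{equation}\label{eq:gball}
\bar g(\theta)\le\varsigma+\kappa a+2\Gamma G_{\ell h}\delta .
\end{equation}
By~\eqref{eq:sur} and~\eqref{eq:gball}, both quantities in i) are at most
\[
(\rho\varsigma+\Gamma^2\nu_0+M\delta)\delta+\rho\kappa\delta a .
\]
Since $M\delta\le\sqrt{M\epsilon}$, the first term is at most $\lambda\delta=\epsilon/40$. Since $\rho\kappa\epsilon\le\lambda$, the second is at most $a/40$. This proves i).

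Next, note that $L\delta\le(L/\lambda)\xi$. By~\eqref{eq:het} and~\eqref{eq:gball}, the quantity in ii) is at most $2\varsigma+\kappa a+2L\delta\le\sqrt{B_0}\,\xi$. By i) and~\eqref{eq:smooth}, the quantity in iii) is at most $2\xi+L\delta\le\sqrt{B_1}\,\xi$.
\end{proof}

\begin{lemma}\label{lem:tree}
The unscaled functions of Appendix~\ref{app:low} satisfy
\begin{enumerate}
\item[i)] $\|\nabla^k\bar E_j\|\le C\Lambda_j^{2-k}$ for $0\le k\le3$;
\item[ii)] $\|\nabla^2\sum_{j\in\mathcal I}\bar E_j\|\le C$ for every interval $\mathcal I$ of levels;
\item[iii)] $\bar F(0)-\inf\bar F\le C2^J$;
\item[iv)] $\|\nabla\bar F(x)\|\ge1/40$ whenever $r_N>0.1$.
\end{enumerate}
Parts i) and ii) remain true if some of the $r_i$ are replaced by the constant $1$.
\end{lemma}

\begin{proof}
The proofs of i) and ii) use only the ranges and the derivative bounds of the functions of $r_i$, so they cover the last assertion as well.

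\emph{Part i).} The supports of $\psi$ and $\bar\psi$ are disjoint. Hence, near any point, at most one node of level $j$ has $w_v\ne0$. A gate of level $l$ takes values in $[0,1]$, and its $k$th derivative has norm at most $(C/\Lambda_l)^k$ for $k\le3$. The Leibniz rule gives
\[
\|\nabla^kw_v\|\le\Big(\sum_{l>j}C/\Lambda_l\Big)^k\le C\Lambda_j^{-k}.
\]
The bracket multiplying $w_v$ in $\bar E_j$ has $k$th derivative of norm at most $C\Lambda_j^{2-k}$. One more use of the Leibniz rule proves i).

\emph{Part ii).} By taking differences, it suffices to treat $\mathcal I=\{j_0+1,\dots,J\}$. The negative of this sum is produced by~\eqref{eq:rec} when $P_v$ is set to zero at level $j_0$. For the modified functions, $0\le P_v\le\bar P_j$ still holds. Only one child is active near any point, so each level $j$ adds at most $C\Lambda_j$ to the gradient norm. Thus $\|\nabla P_v\|\le C\Lambda_j$.

Let $\mathsf h_j$ be the supremum of $\|\nabla^2P_v\|$ over all points and all nodes of level $j$. Near any point, $P_v-Z_v$ is a constant plus $gP'$, where
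\[
(g,P')=\big(\bar\psi(r_o),\,P_{\mathrm{left}(v)}-\bar P_{j-1}\big)\quad\text{or}\quad(g,P')=\big(\psi(r_o),\,P_{\mathrm{right}(v)}\big).
\]
The two factors depend on disjoint sets of blocks. The function $1-g$ is nonnegative and its Hessian has norm at most $C\Lambda_j^{-2}$. Therefore $\|\nabla g\|^2\le C\Lambda_j^{-2}(1-g)$. For a direction $z$ with parts $z_1$ and $z_2$ in the blocks of $P'$ and $g$,
\begin{align*}
|z^\top\nabla^2(gP')z|&\le g\,\mathsf h_{j-1}\|z_1\|^2+C\sqrt{1-g}\,\|z_1\|\|z_2\|+C\|z_2\|^2\\
&\le(g\,\mathsf h_{j-1}+1-g)\|z_1\|^2+C\|z_2\|^2 .
\end{align*}
It follows that $\mathsf h_j\le\max\{\mathsf h_{j-1},C\}+C/\Lambda_j$, where the last term comes from $Z_v$. As $\sum_j1/\Lambda_j$ converges, $\mathsf h_J\le C$.

\emph{Part iii).} This follows from $\bar Q\ge\bar Q(0)=0$ and $0\le P_{\mathrm{root}}\le\bar P_J$.

\emph{Part iv).} Regard $P_{\mathrm{root}}$ as a function of independent variables $r_i$ and $\beta_i:=\langle b_i,\tilde x_i\rangle$. By~\eqref{eq:rec} and $0\le P_v\le\bar P_j$, it is nonincreasing in every $r_i$. Put $\pi_i:=-\Lambda_{j(i)}^{-1}\partial P_{\mathrm{root}}/\partial r_i\ge0$. For $r_i>0$, let $e_i:=(\tilde x_i-u_i)/r_i$. If $v$ owns $\lk_i$, then
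\begin{equation}\label{eq:rad}
\langle e_i,\nabla_{x_i}\bar F\rangle=\pi_i+r_i\,e_i^\top Ae_i+\big(1-w_v\psi(r_{i-1})\omega'(\beta_i)\big)\langle b_i,e_i\rangle .
\end{equation}
Call block $i$ \emph{finished} if $r_i\le0.1$, and count index $0$ as finished. The gradient is large in each of two situations.

(A) A node $v$ with $w_v=1$ has $r_o\in[0.1,0.4]$. The term $\Lambda_j\varrho(r_o)$ then gives $\pi_o\ge3$. The last term of~\eqref{eq:rad} is at least $-2$, so $\|\nabla\bar F\|\ge1$.

(B) A node $v$ with $w_v=1$ owns a link from a finished block $i-1$ to an unfinished block $i$. Let $\theta_i:=r_i(e_i^\top Ae_i)^{1/2}$, so that $\theta_i^2\ge r_i^2/2$. The Cauchy--Schwarz inequality for $A$ gives $r_i|\langle b_i,e_i\rangle|=|\beta_i-1|\le\theta_i$. The last term of~\eqref{eq:rad} vanishes unless $|\beta_i-1|>2$. In that case $\theta_i>2$, and the term has modulus at most $\theta_i^2/(2r_i)$. Either way, \eqref{eq:rad} is at least $\theta_i^2/(2r_i)\ge r_i/4>1/40$.

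It remains to show that (A) or (B) occurs when block $N$ is unfinished. If block $1$ is unfinished, then (B) holds at the root. Otherwise, the root has the following property: $w_v=1$, the first block of its list is finished, and the last one is not. Take a node $v$ of lowest level with this property. It is not a leaf, since a leaf has only one block. There are three cases.
\begin{itemize}
\item If $r_o\in[0.1,0.4]$, then (A) holds.
\item If $r_o>0.4$, the left child has weight $1$. By minimality, its first block is unfinished or its last block is finished. So (B) holds for the link from the entry of $v$, or for the link into its center.
\item If $r_o<0.1$, the right child has weight $1$. In the same way, (B) holds for the link from the center of $v$, or for the link into its exit.\qedhere
\end{itemize}
\end{proof}

\end{document}
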